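# Optimality of defensive forecasting for linear protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** Defensive forecasting turns continuous laws of probability into deterministic forecasting strategies. We ask whether another deterministic strategy can be better calibrated, and show that with three or more classes the answer is no. Our main tool is a meta-theorem for Reality: she can lead Forecaster along a space-filling route and have all his deviations penalized by one smooth test that does not depend on time. It yields the minimax error of smooth calibration relative to an arbitrary hypothesis class, to within a logarithmic factor, in terms of sequential Rademacher complexity. For forecasts of dimension $m\ge2$, data of dimension $l$, and tests of smoothness $s<(m+l)/2$, the minimax error in $n$ rounds is of exact order $n^{1-s/(m+l)}$, and the K29 strategy attains it. We also find exactly how much is gained by a small amount of randomization. Binary forecasting is an exception: there the same rate can be beaten by a power of $n$.

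## 1 Introduction

In [23], Vovk, Nouretdinov, Takemura, and Shafer showed that in a linear protocol Forecaster can defeat any continuous strategy for Skeptic. They derived from this the K29 strategy, which is deterministic and has good calibration and resolution whatever the data. This paper proves a converse, showing that the guarantees obtainable by their method cannot be improved.

The simplest case concerns $m+1$ classes and Lipschitz tests. This is the weak calibration of Kakade and Foster [17], a close relative of the smooth calibration of Foster and Hart [11]. We show that for $m\ge3$ the smallest error that a deterministic strategy can guarantee in $n$ rounds is of exact order
$$n^{1-1/m}.$$
If the tests may also use a hypothesis class of Littlestone dimension $\Lambda$, the order is $n^{1-1/m}\Lambda^{1/m}$.

For two classes the order is $\sqrt n$; the lower bound is a recent result of Ji and Gu [16], improving on [19]. Vovk [22] had shown that a version of K29 is optimal for binary outcomes when the tests form the unit ball of its own Hilbert space. For randomized forecasters, the binary problem of Foster and Vohra [12] is now reduced to a combinatorial game [7, 18], and there are lower bounds when the dimension grows with the required accuracy [9]. We know of no matching bounds for deterministic forecasters with a fixed number of classes greater than three.

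Such lower bounds are not routine, because Forecaster chooses the points at which the tests are evaluated. Random outcomes produce an error of order $n^{1-1/m}$ only if his forecasts are spread out, and he need not spread them out. Collina, Lu, Noarov, and Roth [6] force honest forecasts by means of tests that read the true probability from the data. Our Reality needs no data. She drags the zero of a vector field through the forecast space, changing the field only along a thin random thread. Fields of this kind go back to Hirsch, Papadimitriou, and Vavasis [15]. However, an $\epsilon$-approximate fixed point can be found with $O(\epsilon^{-(m-1)})$ queries [4], so query lower bounds do not give the $\epsilon^{-m}$ rounds that we need. We gain the last dimension by letting Reality contradict a small fraction of her earlier answers.

The protocol is described in §2. The meta-theorem is stated in §3 and proved there and in Appendix A. In §4 it is turned into a general lower bound, which is matched in §5 for every hypothesis class. In §6 we prove the optimality of K29, determine the value of slight randomization, and show that the binary case is different.

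## 2 Forecasting as a game

Let $\mathbf Y$ be a bounded subset of $\mathbb R^m$ whose affine hull is $\mathbb R^m$. Let $\mathbf F$ be its closed convex hull, and let $\Delta$ be the diameter of $\mathbf F$ in the Euclidean norm $|\cdot|$. Forecasting with $m+1$ classes is the case where $\mathbf Y$ is the vertex set of a simplex.

**Forecasting Game**

**Players:** Reality, Forecaster

**Parameters:** $\mathbf X$ (data space), $\mathbf Y$ (observation space), $n$ (horizon), $\rho\ge0$ (radius of randomization)

**Protocol:**

> FOR $i=1,\dots,n$:
>
> - Reality announces $x_i\in\mathbf X$.
> - Forecaster announces $f_i\in\mathbf F$ and a finitely supported distribution $P_i$ on $\{p\in\mathbf F:|p-f_i|\le\rho\}$.
> - Reality announces $y_i\in\mathbf Y$.
> - The forecast $p_i$ is drawn from $P_i$ and announced.
>
> END FOR

Our main interest is $\rho=0$. Then $p_i=f_i$, and this is the protocol in which K29 operates.

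A *test* is a function $F:\mathbb R^m\times\mathbf X\to\mathbb R$. For a class $\mathcal F$ of tests put
$$V_n(\mathcal F,\rho):=\inf_{\text{Forecaster}}\ \sup_{\text{Reality}}\ \mathbb E\sup_{F\in\mathcal F}\Bigl|\sum_{i=1}^nF(p_i,x_i)(y_i-p_i)\Bigr|,\qquad V_n(\mathcal F):=V_n(\mathcal F,0).$$
In lower bounds we may let Reality randomize, since the supremum is at least the average. All our random variables take finitely many values.

Positive constants $c,C,C_k$ depend only on $\mathbf Y$ and on the parameters $l,s$ below, and may change from line to line. We write $A\asymp B$ for $cB\le A\le CB$. The horizon $n$ is assumed to exceed such a constant.

### Calibration and resolution

Let $\mathbf X=[0,1]^l$ with $l\ge0$, and put $D:=m+l$. For $s>0$ let $k:=\lceil s\rceil-1$. The class $\mathcal C^s$ consists of the functions on $\mathbb R^D$ whose partial derivatives of order at most $k$ are bounded by 1, those of order $k$ being Hölder with exponent $s-k$ and constant 1. The class $\mathcal C^0$ consists of all functions bounded by 1.

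For $l=0$, the class $\mathcal C^1$ gives weak calibration, and $\mathcal C^0$ gives the classical calibration error to within a constant factor.

### Calibration relative to a hypothesis class

Let $\mathbf X$ be arbitrary. Let $\mathcal H$ be a convex symmetric class of functions $\mathbf X\to[-1,1]$ containing the constant 1. The class $\operatorname{Lip}(\mathcal H)$ consists of the tests satisfying
$$F(f,\cdot)\in\mathcal H,\qquad F(f,\cdot)-F(f',\cdot)\in|f-f'|\,\mathcal H\qquad\text{for all }f,f'\in\mathbb R^m .$$
Thus a test may use different hypotheses at different forecasts. This is a smooth version of swap multicalibration [13].

The *sequential Rademacher complexity* [21] of any class $\mathcal H$ is
$$R_W(\mathcal H):=\sup\ \mathbb E\sup_{h\in\mathcal H}\sum_{w=1}^W\sigma_wh(x_w).$$
Here the $\sigma_w$ are independent random signs, and the first supremum is over all rules $x_w=x_w(\sigma_1,\dots,\sigma_{w-1})$. It is nondecreasing and subadditive in $W$. If $\pm1\in\mathcal H$, Khinchin's inequality gives $R_W(\mathcal H)\ge\sqrt{W/2}$.

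### Defensive forecasting

We use two results of [23].

**(D1)** For every continuous $S:\mathbf F\to\mathbb R^m$ there is $f\in\mathbf F$ with $\langle S(f),y-f\rangle\le0$ for all $y\in\mathbf Y$ (Theorem 1 of [23]).

**(D2)** Let $\Phi$ map $\mathbf F\times\mathbf X$ into a Hilbert space, continuously in $f$. The K29 strategy for $\Phi$ ensures, for every $h$ in that space,
$$\Bigl|\sum_{i=1}^n\langle h,\Phi(f_i,x_i)\rangle(y_i-f_i)\Bigr|\le\Delta\,\|h\|\,\sup\|\Phi\|\,\sqrt n$$
(Theorem 3 of [23] and the Cauchy–Schwarz inequality).

## 3 Meta-theorem for Reality

In §§3–4 we assume $m\ge2$. We also assume that the closed ball of radius 3 about the origin lies in a simplex with vertices in $\mathbf Y$. This can be arranged by a translation and a dilation, which change $\rho$ and the errors above only by constant factors. For $|\mu|\le3$, *drawing $y$ with mean $\mu$* means drawing a vertex of this simplex according to the barycentric coordinates of $\mu$. The first coordinate vector is $e_1$.

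A function or vector field is *$N$-smooth* if, for every $k\ge0$, its partial derivatives of order $k$ are bounded by $C_kN^k$.

Suppose we are given sets $Z_1,\dots,Z_M\subseteq\mathbf F$, called *zones*. A *plan* is a partial strategy for Reality. At the start of round $i$ it chooses, from the past, the datum $x_i$ and an index $j_i\in\{1,\dots,M\}$ with $j_i\ge j_{i-1}$. The round is *obedient* if $f_i\in Z_{j_i}$. On an obedient round the plan uses fresh randomness to choose $y_i$ with conditional mean $f_i$. On the other rounds it does not specify $y_i$. Let $U$ be the number of disobedient rounds.

**Theorem 1.** *There are constants $c_0,c_1>0$ with the following property. For every integer $N\ge5$ there are $M=\lfloor N^m/20\rfloor$ zones in the unit ball, of diameter at most $C/N$ and at mutual distances at least $8c_0/N$. If $\rho\le c_0/N$, every plan can be completed to a randomized strategy for Reality which, at the end of the game, produces an $N$-smooth field $G:\mathbb R^m\to\mathbb R^m$ satisfying*
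$$\mathbb E\sum_{i=1}^n\langle G(p_i),y_i-p_i\rangle\ \ge\ c_1\,\mathbb EU-C\sqrt n-C\rho n\tag{1}$$
*against every strategy for Forecaster.*

**Proof.** Fix $\eta\in(0,1/8]$ such that $1/(2\eta)$ is an integer and $18\eta(m+1)\Delta\le1/2$. Lemma 2 in Appendix A gives a constant $L\ge1$, zones $Z_j$ in the unit ball, and random fields $\Gamma_1,\dots,\Gamma_M:\mathbb R^m\to\mathbb R^m$ with these properties.

- **(a)** The zones have diameter at most $L/N$ and mutual distances at least $1/(LN)$.
- **(b)** Each $\Gamma_j$ is $LN$-Lipschitz. We have $|\Gamma_j(f)|\le m+1$ for $|f|\le2$, and $\Gamma_j(f)=-f$ for $|f|\ge2$.
- **(c)** If $f\notin Z_j$, then $|\Gamma_j(f)|\ge\eta$.
- **(d)** If $k>j$, then $\Gamma_k=\Gamma_M$ at all points at distance less than $1/(LN)$ from $Z_j$.
- **(e)** Each pair $(j,f)$ with $f\notin Z_j$ is of one of two kinds. For the first kind, always $\Gamma_k(f)=\Gamma_j(f)$ for all $k\ge j$. For the second kind, $|f|\le1$, $\Gamma_j(f)=-e_1$, and
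$$\mathbb P\bigl(\Gamma_k(f)\ne\Gamma_j(f)\text{ for some }k>j\ \big|\ \Gamma_1,\dots,\Gamma_j\bigr)\le9\eta .$$

*The strategy.* Reality samples the fields secretly before the game, independently of everything else. On a disobedient round with $j_i=j$ she draws $y_i$ with mean
$$\mu_i:=\begin{cases}f_i+\Gamma_j(f_i)/|\Gamma_j(f_i)|&\text{if }|f_i|\le2,\\0&\text{otherwise.}\end{cases}$$
By (b) and (c), $\langle\Gamma_j(f_i),\mu_i-f_i\rangle\ge\eta$. For a pair $(j,f_i)$ of the second kind this inner product equals 1.

Choose $c_0\le1/(8L)$ with $2c_0L\Delta\le\eta/2$. Let $G_j$ be the convolution of $\Gamma_j$ with a fixed smooth probability density, rescaled to be supported in the ball of radius $c_0/N$. Put $J:=j_n$. Let $G$ be $G_J$ times a fixed smooth cutoff equal to 1 on $\mathbf F$. Then $G$ is $N$-smooth. As $G$ is bounded, replacing $y_i-p_i$ by $y_i-f_i$ in (1) costs at most $C\rho n$.

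*Disobedient rounds.* On the event $j_i=j$, the play up to and including $f_i$ depends on the fields only through $\Gamma_1,\dots,\Gamma_j$, because the indices never decrease. Condition on these $j$ fields and on that part of the play, and suppose the round is disobedient.

If $(j,f_i)$ is of the first kind, then $\Gamma_J(f_i)=\Gamma_j(f_i)$. So $\langle\Gamma_J(f_i),y_i-f_i\rangle$ has conditional mean at least $\eta$.

If it is of the second kind, then $\Gamma_J(f_i)=\Gamma_j(f_i)$ outside an event of conditional probability at most $9\eta$, whatever $J$ turns out to be. So the conditional mean is at least $1-9\eta\cdot2(m+1)\Delta\ge1/2\ge\eta$.

Finally, $|G_J(p_i)-\Gamma_J(f_i)|\le2c_0L$ by (b). Therefore
$$\mathbb E\sum_{i\text{ disobedient}}\langle G_J(p_i),y_i-f_i\rangle\ge\tfrac\eta2\,\mathbb EU .$$

*Obedient rounds.* If round $i$ is obedient and $j_i<J$, then $G_J(p_i)=G_M(p_i)$ by (d). Hence
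$$\sum_{i\text{ obedient}}\langle G_J(p_i),y_i-f_i\rangle=\sum_{i\text{ obedient}}\langle G_M(p_i),y_i-f_i\rangle+Q_J,$$
where
$$Q_j:=\sum_{i\text{ obedient},\ j_i=j}\langle G_j(p_i)-G_M(p_i),\,y_i-f_i\rangle .$$
Given all the fields, the past, $f_i$, and $p_i$, the vector $y_i-f_i$ has mean zero on an obedient round. So the sum involving $G_M$ has mean zero, and each $Q_j$ is a sum of bounded martingale differences. Each round enters at most one $Q_j$, so
$$\mathbb E|Q_J|\le\Bigl(\sum_j\mathbb EQ_j^2\Bigr)^{1/2}\le C\sqrt n .$$
This proves (1) with $c_1=\eta/2$. ∎

## 4 A general lower bound

Theorem 1 leaves Forecaster two options. He can disobey and be caught by $G$, or he can obey and suffer a separate random fluctuation in each zone.

Fix $N$-smooth functions $b_j:\mathbb R^m\to[0,1]$ such that $b_j=1$ within distance $c_0/N$ of $Z_j$ and $b_j=0$ beyond distance $3c_0/N$. They can be obtained by mollifying indicator functions, and their supports are disjoint. Let $\mathcal T_N(\mathcal H)$ be the class of tests
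$$g(f)+\sum_{j<M}b_j(f)h_j(x),$$
where $g$ is $N$-smooth (with suitable fixed constants $C_k$) and $h_j\in\mathcal H\cup\{0\}$.

**Theorem 2.** *There is a constant $N_1$ with the following property. Let $\mathcal H$ be any class of functions $\mathbf X\to[-1,1]$ containing $\pm1$. If $N$ is an integer, $N_1\le N\le n^{1/m}$, and $\rho\le c_0/N$, then*
$$V_n(\mathcal T_N(\mathcal H),\rho)\ \ge\ cN^mR_{\lceil n/N^m\rceil}(\mathcal H)-C\rho n .$$

**Proof.** Put $W:=\lceil n/N^m\rceil$, so that $(M-1)W\le n$. Choose a rule $x_w(\sigma_1,\dots,\sigma_{w-1})$ and functions $h_\sigma\in\mathcal H$, $\sigma\in\{\pm1\}^W$, such that
$$\mathbb E\sum_w\sigma_wh_\sigma(x_w)\ge R_W(\mathcal H)/2 .$$

Call the pairs $(j,w)$ with $j<M$ and $w\le W$ *slots*, and order them lexicographically. Attach an independent random sign $\sigma_{j,w}$ to each slot.

The plan takes the first unused slot $(j,w)$ and sets $j_i:=j$ and $x_i:=x_w(\sigma_{j,1},\dots,\sigma_{j,w-1})$. If the round is obedient, it looks at $\sigma_{j,w}$ for the first time, draws $y_i$ with mean $f_i+\sigma_{j,w}e_1$, and marks the slot as used. When all slots are used, it sets $j_i:=M$, takes any $x_i$, and draws $y_i$ with mean $f_i$ on obedient rounds. Complete this plan by Theorem 1.

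Let $h_j:=h_{(\sigma_{j,1},\dots,\sigma_{j,W})}$ and
$$H(f,x):=\sum_{j<M}b_j(f)h_j(x)\,e_1 .$$
We estimate $\langle H(p_i,x_i),y_i-f_i\rangle$ on each type of round.

- On a round that uses slot $(j,w)$, we have $H(p_i,x_i)=h_j(x_i)e_1$. Given all the signs and the play up to $f_i$, the inner product has mean $\sigma_{j,w}h_j(x_i)$.
- On an obedient round with $j_i=M$ it vanishes.
- On a disobedient round it is at least $-\Delta$.

At most $U$ slots remain unused. Indeed, if any remain, then each of the $n-U$ obedient rounds has used one, and there are at most $n$ slots. Adding and subtracting the terms of the unused slots, we get
$$\mathbb E\sum_i\langle H(p_i,x_i),y_i-p_i\rangle\ge\frac{M-1}2R_W(\mathcal H)-(1+\Delta)\,\mathbb EU-\rho n .$$

Put $T:=H+(1+\Delta)G/c_1$. By (1),
$$\mathbb E\sum_i\langle T(p_i,x_i),y_i-p_i\rangle\ge\frac{M-1}2R_W(\mathcal H)-C\sqrt n-C\rho n .$$
Since $N^mR_W(\mathcal H)\ge\sqrt{nN^m/2}$, the term $C\sqrt n$ is absorbed when $N_1$ is large. Each coordinate of $T$ belongs to $\mathcal T_N(\mathcal H)$, so the left-hand side is at most $m$ times Forecaster's expected error. ∎

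## 5 Calibration relative to an arbitrary class

We can now find the minimax error for every hypothesis class. The upper bound lets Skeptic consult online learners. The passage from online learners to multicalibrated forecasts is studied in general by Farina and Perdomo [8].

**Theorem 3.** *Let $m\ge2$, and let $\mathcal H$ be a convex symmetric class of functions $\mathbf X\to[-1,1]$ containing 1. Put*
$$J:=\Bigl\lfloor\frac{\log_2n}m\Bigr\rfloor,\qquad W_j:=\lceil n2^{-jm}\rceil,\qquad E_j:=2^{(m-1)j}R_{W_j}(\mathcal H).$$
*Then, with constants not depending on $\mathcal H$,*
$$c\max_{0\le j\le J}E_j\ \le\ V_n(\operatorname{Lip}(\mathcal H))\ \le\ C\sum_{j=0}^JE_j .$$
*The upper bound is attained by defensive forecasting.*

**Proof.** *Lower bound.* The $b_j$ are $CN$-Lipschitz and have disjoint supports, and $\mathcal H$ is convex and symmetric. Hence $\mathcal T_N(\mathcal H)\subseteq CN\operatorname{Lip}(\mathcal H)$. If $2^j\ge N_1$, Theorem 2 with $N=2^j$ gives the bound $cE_j$. If $2^j<N_1$, take $N=N_1$ and use subadditivity:
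$$E_j\le N_1^mR_n(\mathcal H)\le N_1^{2m}R_{\lceil n/N_1^m\rceil}(\mathcal H).$$

*The learners.* We use the following standard learner [20]. In each of at most $W$ steps it sees $x_w$, outputs $a_w\in\mathbb R$, and receives $r_w\in[-1,1]$. It guarantees
$$\sum_wh(x_w)r_w\le\sum_wa_wr_w+R_W(\mathcal H)\qquad\text{for all }h\in\mathcal H.\tag{2}$$
To obtain it, let $\Psi_w$ be the supremum, over rules for the future data, of
$$\mathbb E\sup_h\Bigl(\sum_{v\le w}r_vh(x_v)+\sum_{w<v\le W}\sigma_vh(x_v)\Bigr).$$
This is convex in $r_w$. Let $a_w$ be half the difference of its values at $r_w=1$ and $r_w=-1$. Then $\Psi_w\le\Psi_{w-1}+a_wr_w$. Since $\Psi_0=R_W(\mathcal H)$ and $\Psi_w\ge\sup_h\sum_{v\le w}r_vh(x_v)$, (2) follows.

*The strategy.* Let $\psi_{j,z}$, $z\in2^{-j}\mathbb Z^m$, be the hat functions of multilinear interpolation on the grid $2^{-j}\mathbb Z^m$. For each $j$, only $O(2^{jm})$ of them are nonzero somewhere on $\mathbf F$, and at most $2^m$ are nonzero at any one point.

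Run a learner for each $j\le J$, each such $z$, and each coordinate $\nu\le m$. Update it only on rounds with $\psi_{j,z}(f_i)>0$, using
$$r=\psi_{j,z}(f_i)(y_i-f_i)_\nu/\Delta,$$
and restart it after every $W_j$ updates. The total number of runs at level $j$ is $O(2^{jm}+n/W_j)=O(2^{jm})$.

On round $i$, let $a_{j,z}\in\mathbb R^m$ be the vector of outputs that the learners would give on $x_i$. Forecaster applies (D1) to the continuous field
$$S_i(f):=\sum_{j\le J}2^{-j}\sum_z\psi_{j,z}(f)\,a_{j,z}.$$

*Its error.* Fix $F\in\operatorname{Lip}(\mathcal H)$ and a unit vector $e$. Put $I_jF(f,x):=\sum_z\psi_{j,z}(f)F(z,x)$ and $I_{-1}F:=0$. Then
$$I_jF-I_{j-1}F=\sum_z\psi_{j,z}(f)\,h_{j,z}(x),\qquad h_{j,z}:=F(z,\cdot)-I_{j-1}F(z,\cdot)\in2\sqrt m\,2^{-j}\mathcal H .$$
Apply (2) to every run, with the hypothesis $e_\nu h_{j,z}/(2\sqrt m\,2^{-j})$, and sum. We obtain
$$\sum_iI_JF(f_i,x_i)\langle e,y_i-f_i\rangle\le2\sqrt m\sum_i\langle S_i(f_i),y_i-f_i\rangle+C\sum_{j\le J}E_j\le C\sum_{j\le J}E_j .$$
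Replacing $I_JF$ by $F$ costs at most $Cn2^{-J}$. This is at most $CE_J$, since $n<2^{m(J+1)}$ and $R_{W_J}(\mathcal H)\ge1$. ∎

### Classes of finite Littlestone dimension

Let $\mathcal H$ be the symmetric convex hull of the constant 1 and a binary class of Littlestone dimension $\Lambda$, where $1\le\Lambda\le n$. Then $R_W(\mathcal H)\asymp\min(W,\sqrt{\Lambda W})$ [1, 2]. So
$$E_j\asymp\min\bigl(n2^{-j},\ \sqrt{\Lambda n}\,2^{(m/2-1)j}\bigr).$$
For $m\ge3$ these terms decay geometrically on both sides of $2^j=(n/\Lambda)^{1/m}$. The two bounds of Theorem 3 then agree:
$$V_n(\operatorname{Lip}(\mathcal H))\asymp n^{1-1/m}\Lambda^{1/m}.$$
Thus the number of rounds needed for average error $\epsilon$ is of exact order $\Lambda\epsilon^{-m}$.

## 6 The K29 strategy and its optimality

Now let $\mathbf X=[0,1]^l$ and $D=m+l$.

**Theorem 4.** *Let $m\ge2$ and $s>0$. Then*
$$V_n(\mathcal C^s)\asymp\begin{cases}n^{1-s/D}&\text{if }s<D/2,\\ \sqrt n&\text{if }s>D/2,\end{cases}$$
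*and $c\sqrt n\le V_n(\mathcal C^s)\le C\sqrt n\log n$ if $s=D/2$. The upper bounds are attained by K29 with a suitable kernel, and they also hold for $m=1$.*

**Proof.** For the upper bounds, run K29 with the feature mapping of Lemma 3 in Appendix B, taking $J=\lceil(\log_2n)/D\rceil$. By (D2) its error is at most
$$C\sqrt n\sum_{j=0}^J2^{j(D/2-s)}+Cn2^{-Js},$$
which gives all three bounds.

For the lower bounds, take $N^l$ points of $\mathbf X$ at mutual distances at least $1/N$. Take $N$-smooth bumps $\beta_k:\mathbb R^l\to[0,1]$ with disjoint supports, each equal to 1 at its own point. Let $\mathcal H$ consist of $\pm1$ and all sums $\sum_k\pm\beta_k$. Then $R_W(\mathcal H)\ge N^l$ whenever $W\ge N^l$.

Every test in $\mathcal T_N(\mathcal H)$ is $N$-smooth on $\mathbb R^D$, and so lies in $CN^s\mathcal C^s$. Theorem 2 with $N=\lfloor n^{1/D}\rfloor$ gives
$$V_n(\mathcal C^s)\ge cN^{-s}N^mN^l\ge cn^{1-s/D}.$$
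With $N=N_1$ it gives $V_n(\mathcal C^s)\ge c\sqrt n$. ∎

**Remark.** Let $l=0$. If the forecasts $q_i$ are perfectly calibrated for the $y_i$, then $\sum_iF(q_i)(y_i-q_i)=0$ for all $F$. So the $\mathcal C^1$ error of the $f_i$ is at most $(1+\Delta)\sum_i|f_i-q_i|$. Hence no deterministic strategy can guarantee a distance to calibration [3] below $cn^{1-1/m}$.

### Almost deterministic forecasts

Kakade and Foster [17] obtain classical calibration by randomly rounding a deterministic forecast to a nearby grid point. The next theorem shows that rounding makes the best possible use of a given small radius. Its upper bound also uses the fact that unbiased rounding has a second-order error, as in [10].

**Theorem 5.** *Consider forecasting with $m+1\ge3$ classes and no data. Let $0\le s\le1$ and $s<m/2$. There is $c_2>0$ such that, uniformly in $0\le\rho\le c_2n^{-1/(m+2)}$,*
$$V_n(\mathcal C^s,\rho)\asymp\sqrt n\,\max\bigl(\rho,\ n^{-1/m}\bigr)^{s-m/2}.$$

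**Proof.** Apply Theorem 2 with $\mathcal H=\{\pm1\}$ and $N=\lfloor\min(n^{1/m},c_0/\rho)\rfloor$. This gives
$$V_n(\mathcal C^s,\rho)\ge N^{-s}\bigl(c\sqrt{nN^m}-C\rho n\bigr).$$
For small $c_2$ the second term in the parentheses is at most half the first, which proves the lower bound.

For $\rho\le n^{-1/m}$ the upper bound follows from Theorem 4, or is trivial if $s=0$. So let $\rho>n^{-1/m}$, and put $A:=\rho^{s-m/2}$.

Subdivide $\mathbf F$ regularly into simplices of diameter at most $\rho$, with $O(\rho^{-m})$ vertices in all. Let $P_f$ be the distribution on the vertices given by the barycentric coordinates of $f$. It has mean $f$ and is continuous in $f$.

Take $\Phi$ from Lemma 3 with $2^{-J}\asymp\rho$. For each vertex $p$ put $\Psi(p):=(\Phi(p),\sqrt A\,\mathbf e_p)$, where the $\mathbf e_p$ are orthonormal. Then $\|\Psi\|^2\le CA$. The new coordinates can represent the approximation error of Lemma 3 at the vertices, with squared norm at most $C\rho^{2s-m}/A=CA$. So on the vertices every $F\in\mathcal C^s$ equals $\langle h,\Psi\rangle$ for some $h$ with $\|h\|^2\le CA$.

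Forecaster obtains $f_i$ from K29 for $\bar\Psi(f):=\int\Psi\,dP_f$ and sets $P_i:=P_{f_i}$. We have
$$\int F(p)(y_i-p)\,P_i(dp)=\langle h,\bar\Psi(f_i)\rangle(y_i-f_i)+\int\bigl(F(p)-F(f_i)\bigr)(f_i-p)\,P_i(dp).$$
By (D2), the first terms on the right sum to a vector of norm at most $CA\sqrt n$. The second terms contribute at most $2n\rho^{1+s}\le CA\sqrt n$.

It remains to compare the left-hand sides with the realized values $F(p_i)(y_i-p_i)$. The sum of the differences has norm at most $\|h\|$ times the norm of
$$\sum_i\Bigl((y_i-p_i)\otimes\Psi(p_i)-\int(y_i-p)\otimes\Psi(p)\,P_i(dp)\Bigr).$$
This Hilbert-space martingale does not depend on $F$, and its expected squared norm is at most $CAn$. So the expected error is at most $CA\sqrt n$. ∎

In particular, for $m\ge3$ the order $n^{1-1/m}$ for Lipschitz tests is a price paid for determinism. Randomization on a scale below $n^{-1/m}$ gains only a constant factor, while randomization on a polynomially larger scale gains a power of $n$.

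### Binary forecasting

The condition $m\ge2$ was used to hide a thread, which is impossible on a line. We now show that the condition cannot be dropped.

We use the *sign preservation game with reuse* of Dagan, Daskalakis, Fishelson, Golowich, Kleinberg, and Okoroafor [7]. There are $N$ cells in a row, initially empty. On each move Pointer either stops the game or points at an empty cell. Labeller may then erase any minus signs to the left of that cell and any plus signs to its right, and he must put a sign in the cell.

It is proved in [7] that, for some $\epsilon\in(0,1)$, Labeller can ensure that $O(N^{1-\epsilon})$ signs remain at the end of any game of at most $N$ moves. That paper derives a randomized forecaster from this result. Ours is deterministic.

**Theorem 6.** *Let $\mathbf Y=\{0,1\}$, $l=0$, and $0<s\le\epsilon/6$. Then $V_n(\mathcal C^s)\le Cn^{1-(1+\epsilon/2)s}$.*

**Proof.** Put $N:=\lceil n^{1+\epsilon/2}\rceil$, $W:=\lceil n^{\epsilon/4}\rceil$, and $g_k:=k/(N+1)$. Forecaster simulates the game on cells $1,\dots,N$, playing Pointer against a good deterministic Labeller. He calls some of the signs *live*. All live pluses will lie to the left of all live minuses.

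Play proceeds in episodes. Let $a$ be the cell of the rightmost live plus, or 0 if there is none. Let $b$ be the cell of the leftmost live minus, or $N+1$ if there is none. Put $\omega(a):=-$ and $\omega(b):=+$. For $a<k<b$, let $\omega(k)$ be the sign in cell $k$ or, if that cell is empty, the sign Labeller would put there. Choose $k\in[a,b)$ with $\omega(k)=-$ and $\omega(k+1)=+$.

Let $S$ be the running sum of $y_i-f_i$ in the episode. Forecaster predicts $g_k$ while $S<0$ and $g_{k+1}$ while $S\ge0$. The episode *succeeds* as soon as $|S|\ge W$. It is abandoned if it has not succeeded after $W^2$ rounds, or if the game ends.

The *target* of a successful episode is $k$ if $S<0$ and $k+1$ if $S>0$. The target is never $0$ or $N+1$, because $S$ cannot decrease under the forecast 0 or increase under the forecast 1.

- If the target is $a$ or $b$, its sign is opposite to that of $S$, and it ceases to be live.
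- Otherwise Forecaster points at the target if it is empty. The sign in the target, which agrees with that of $S$, becomes live.

These steps preserve the order of the live signs and never erase one. There are at most $n/W\le N$ successful episodes, so $O(N^{1-\epsilon})$ signs are live at the end.

Let $F\in\mathcal C^s$. To within $N^{-s}$ per round, $F(f_i)$ is constant during an episode. Apart from this error, a successful episode contributes $W\operatorname{sign}(S)F(g_{\text{target}})$ to $\sum_iF(f_i)(y_i-f_i)$, to within 1. These contributions cancel in pairs, except those of the signs live at the end. Each of the at most $n/W^2+1$ other episodes contributes at most $W$. So the error is at most
$$nN^{-s}+2n/W+W+CWN^{1-\epsilon}\le C\bigl(n^{1-(1+\epsilon/2)s}+n^{1-\epsilon/4}\bigr).$$
For $s\le\epsilon/6$ the first term dominates. ∎

## 7 Further research

Our bounds leave a logarithmic gap in the critical case $s=D/2$, which includes three classes with Lipschitz tests. We have not tracked how the constants depend on $m$, and our lower bounds do not cover unrestricted randomization.

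For binary forecasting, Theorem 6 shows that the exponent of Theorem 4 can be improved, but it does not give the right one. We do not know whether K29 is optimal for binary outcomes with Lipschitz tests and multidimensional data.

Finally, our results concern the number of rounds and not the cost of computation. For deterministic forecasts the latter is tied to the complexity of finding Nash equilibria [14], whereas randomized defensive forecasts can be computed efficiently [8]. It would be interesting to find the computational counterpart of Theorem 5.

## Appendix A: Moving the zero of a vector field

Let $m\ge2$, and write points of $\mathbb R^m$ as $(t,u)\in\mathbb R\times\mathbb R^{m-1}$. Let $\mathbf T:=\mathbb R\times(-1,1)^{m-1}$. We first fold a long piece of this corridor into a ball of comparable volume. This is a continuous version of the snake embedding of [5].

**Lemma 1.** *For every integer $N\ge1$ there is a homeomorphism $\phi$ of $\mathbf T$ onto an open subset of $\mathbb R^m$ such that, with $C\ge1$ depending only on $m$:*

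1. *$C^{-1}\min(1,|z-z'|)\le|\phi(z)-\phi(z')|\le C|z-z'|$;*
2. *$\phi(t,u)=(t,u)$ for $t\le3$, and the first coordinate of $\phi(t,u)$ is at least 3 for $t\ge3$;*
3. *$|\phi(t,u)|<CN$ for $-2\le t\le N^m$.*

**Proof.** Define a unit-speed plane curve $\gamma$ as follows. For $t\le3$ let $\gamma(t)=(t,0)$. The curve then follows a quarter circle of radius 2 to $(5,2)$. After that it runs alternately up and down the segments $\{5+4k\}\times[2,2+N]$, $k=0,1,\dots$, which are joined by half circles of radius 2.

Let $\nu(t)$ be the left unit normal, and put $\psi(t,v):=\gamma(t)+v\nu(t)$. The image of the strip $|v|<3/2$ consists of a half-strip, rectangles, and annular sectors that do not overlap. So $\psi$ is a homeomorphism of this strip onto the open $3/2$-neighborhood of the curve. On each piece its derivative has singular values in $[1/4,7/4]$.

If two points of the strip $|v|<1$ have images less than $1/2$ apart, the segment joining the images lies in that neighborhood. Hence $\psi$ satisfies statement 1 on the strip $|v|<1$. It also satisfies statement 2. For $t\ge3$ its first coordinate is at most $6+4t/N$, and its second coordinate is at most $N+5$ in absolute value.

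Let $\phi$ be the composition of $m-1$ maps, the $k$th of which applies $\psi$ to the current first coordinate and to $u_k$. Statements 1 and 2 are preserved by composition. If $t\le N^m$, the first coordinate is $O(N^{m-k})$ after $k$ steps, which gives statement 3. ∎

**Lemma 2.** *Let $\eta\in(0,1/8]$, with $1/(2\eta)$ an integer. There is $L$, depending only on $m$ and $\eta$, such that for every integer $N\ge5$ and $M=\lfloor N^m/20\rfloor$ there exist zones in the unit ball and random fields with properties (a)–(e) of §3.*

**Proof.** Let $\chi(r):=\min(1,\max(0,2-r))$, and let $\kappa$ clip each coordinate to $[-1,1]$. The background field is
$$B(t,u):=-\bigl(\kappa(t),\ \chi(t)\kappa(u)\bigr).$$
It is Lipschitz, equals $-e_1$ for $t\ge2$, and satisfies
$$\min(1,|z|)\le|B(z)|\le\sqrt m,\qquad\langle B(z),z\rangle\le0 .$$

*The thread.* Let $e$ be the first coordinate vector of $\mathbb R^{m-1}$. For integers $4\le k\le N^m+1$, let the $\xi(k)$ be independent and uniform on
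$$\{q\eta e:\ q\in\mathbb Z,\ |q|\le1/(2\eta)\}.$$
Put $\xi(k):=0$ at all other integers, and interpolate linearly. On $\mathbf T$ define
$$v:=\frac{u-\xi(t)}\eta,\qquad w_j:=\chi(|v|)\,\chi(-t)\,\chi(t-10j+1).$$
The support of $w_j$ is the compact set $\{-2\le t\le10j+1,\ |v|\le2\}\subset\mathbf T$.

*The fields.* Put $\Theta_j:=B$ outside $\phi(\mathbf T)$, and
$$\Theta_j(\phi(t,u)):=(1-w_j)\,B(\phi(t,u))+w_j\cdot(1,-v).$$
This field is locally Lipschitz with a constant depending only on $m$ and $\eta$. It is therefore Lipschitz on $\mathbb R^m$ with the same constant. With $C$ from Lemma 1, let $\lambda:=CN$ and
$$\Gamma_j(f):=\chi(|f|)\,\Theta_j(\lambda f)-\bigl(1-\chi(|f|)\bigr)f,\qquad Z_j:=\lambda^{-1}\phi\bigl([10j,10j+2]\times(-1,1)^{m-1}\bigr).$$
Since $10M+2\le N^m$, the zones lie in the unit ball, and $\Theta_j(\lambda f)=B(\lambda f)$ for $|f|\ge1$. Property (a) follows from Lemma 1, and (b) follows from the definitions.

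*Property (c).* If $|f|\ge1$, then $\Gamma_j(f)$ is a convex combination of $B(\lambda f)$ and $-f$. These vectors have length at least 1 and a nonnegative inner product. So $|\Gamma_j(f)|\ge1/\sqrt2$.

Now let $|f|<1$, $f\notin Z_j$, and $z:=\lambda f$, so that $\Gamma_j(f)=\Theta_j(z)$. Suppose first that $z\notin\phi(\mathbf T)$, or that $w_j$ vanishes at $\phi^{-1}(z)$. Then $\Theta_j(z)=B(z)$. Moreover $|z|>\eta$, because $w_j=1$ on the ball of radius $\eta$. So $|\Theta_j(z)|\ge\eta$.

Otherwise $z=\phi(t,u)$ with $-2<t<10j$ and $|v|<2$. There are three cases.

- If $t\le-1$ or $|v|\le1$, the first coordinate of $\Theta_j(z)$ is 1.
- If $|t|\le1$ and $|v|>1$, then $u=\eta v$. The last $m-1$ coordinates of $\Theta_j(z)$ form the vector $-((1-w_j)\eta+w_j)v$, of length at least $\eta$.
- If $t\ge1$ and $|v|>1$, the first coordinate of $B(z)$ is $-1$, and its other coordinates form a nonpositive multiple of $v$. So $|\Theta_j(z)|\ge\max(|2w_j-1|,w_j)\ge1/3$.

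*Property (d).* For $k>j$ we have $w_k=w_M$ on $\{t\le10j+10\}$. By Lemma 1, the set $\lambda^{-1}\phi(\{t>10j+10\})$ is at distance at least $1/(C\lambda)$ from $Z_j$.

*Property (e).* Let $f\notin Z_j$. Say that $(j,f)$ is of the second kind if $\lambda f=\phi(t,u)$ with $10j+2<t\le N^m$. In all other cases $\lambda f\notin\phi(\mathbf T)$, or $t<10j$, or $t>N^m$. Then $\Gamma_k(f)$ is the same for all $k\ge j$.

For a pair of the second kind, $|f|<1$ and $w_j=0$, so $\Gamma_j(f)=-e_1$. A later field can differ at $f$ only if $|u-\xi(t)|<2\eta$.

The fields $\Gamma_1,\dots,\Gamma_j$ depend only on the $\xi(k)$ with $k\le10j+1$. The point $\xi(t)$ is a convex combination of two of the random $\xi(k)$ with $k\ge10j+2$, and one of them has weight at least $1/2$. Condition on all the variables except that one. The inequality $|u-\xi(t)|<2\eta$ then confines it to a segment of length $8\eta$. Such a segment contains at most 9 of its $1/\eta+1$ equally likely values. So the conditional probability is at most $9\eta$. ∎

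## Appendix B: A feature mapping for Hölder functions

The following is a standard multiscale approximation, in the form needed for K29.

**Lemma 3.** *Let $s\ge0$, $J\ge0$, and $A_J:=\sum_{j=0}^J2^{j(D/2-s)}$. There is a continuous mapping $\Phi$ of $\mathbb R^D$ into a Hilbert space, with $\|\Phi\|^2\le CA_J$, having the following property. For every $F\in\mathcal C^s$ there is $h$ with $\|h\|^2\le CA_J$ and*
$$|F-\langle h,\Phi\rangle|\le C2^{-Js}\quad\text{on }\mathbf F\times[0,1]^l.$$

**Proof.** Put $\delta_j:=2^{-j}$. Let $\mathcal S_j$ be the Sobolev space on $\mathbb R^D$ with squared norm
$$\sum_{|\alpha|\le D}\delta_j^{2|\alpha|}\int|\partial^\alpha F|^2 .$$
By the Sobolev embedding theorem and scaling, evaluation at $z$ is represented by an element $\Phi_j(z)\in\mathcal S_j$ that is continuous in $z$ and has squared norm at most $C\delta_j^{-D}$. Put $\tau_j^2:=\delta_j^{s+D/2}$ and $\Phi:=(\tau_j\Phi_j)_{j\le J}$. Then $\|\Phi\|^2\le CA_J$.

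For $s=0$ take $h=0$. For $s>0$, multiply $F$ by a fixed smooth cutoff equal to 1 on $\mathbf F\times[0,1]^l$, obtaining $\tilde F$. Let $k$ be a smooth compactly supported function with integral 1 and with vanishing moments of orders $1,\dots,\lceil s\rceil-1$. Put
$$k_j(z):=\delta_j^{-D}k(z/\delta_j),\qquad F_0:=\tilde F*k_0,\qquad F_j:=\tilde F*(k_j-k_{j-1})\quad(j\ge1).$$
Taylor's formula gives
$$\Bigl|\tilde F-\sum_{j\le J}F_j\Bigr|\le C\delta_J^s,\qquad|\partial^\alpha F_j|\le C\delta_j^{s-|\alpha|}\quad(|\alpha|\le D).$$
The $F_j$ are supported in a fixed compact set, so $\|F_j\|_{\mathcal S_j}\le C\delta_j^s$. For $h:=(F_j/\tau_j)_{j\le J}$ we have $\langle h,\Phi\rangle=\sum_{j\le J}F_j$ and $\|h\|^2\le CA_J$. ∎
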